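# The trade-off between samples and performance in data-driven LQR and $\mathcal H_2$ control: an exact curve and an inverse-square law

Claude

*Autonomous unpublished manuscript*

**Abstract.** A trajectory of a linear system with $n$ states and $m$ inputs can guarantee a quadratic cost even if its length $T$ is below the $n+m$ samples needed for identification. In this paper we determine that cost. We consider noise-free steady-state data from uniformly stable and uniformly controllable systems with Gaussian white-noise inputs and well-conditioned weights. As $n$, $T-n$ and $n+m-T$ grow proportionally, the smallest guaranteed LQR cost concentrates around a deterministic curve, which is given for each system by a fixed-point equation. The same holds for the $\mathcal H_2$ cost with a known disturbance matrix. As $(T-n)/n\to0$, the curve is asymptotic to $\frac{\mathrm e}{4}\big(\frac n{T-n}\big)^2$ times a quadratic form determined by the frequency response. If the trajectory is replaced by independent samples with the same distribution, the guaranteed $\mathcal H_2$ cost with disturbances on all states is at least exponential in $n/(T-n)$.

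## 1. Introduction

Direct data-driven control computes a feedback law from measurements without first building a model. Much of the theory rests on the fundamental lemma of Willems et al. (2005), which De Persis and Tesi (2020) turned into design formulas. Those formulas use data that are rich enough to identify the system. The informativity framework of van Waarde et al. (2020) showed that stabilization is possible with less, whereas optimal control essentially is not.

Suboptimal control lies between these two cases. Van Waarde and Mesbahi (2020) characterized the data sets that guarantee a given LQR or $\mathcal H_2$ cost for every system that explains them. In simulations with one randomly excited trajectory, they found that the guaranteed LQR cost is very large at $T=n$, falls quickly, and reaches the optimum at $T=n+m$. This curve measures what one pays for not identifying the system. Their conditions evaluate it once the data are collected, but do not predict it.

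Later work has mostly concerned the two ends of the curve. Werner and Peherstorfer (2022), Shakouri et al. (2025) and Peregudin and Dinh (2026) study how short an experiment for stabilization can be. Statistical performance bounds (Dean et al., 2020; Mania et al., 2019) and the input design of Wang et al. (2026) apply to noisy data from which a model can be estimated. Baggio et al. (2021) describe a similar passage from feasible to optimal inputs for open-loop control. Chen and Hazan (2021) and Tsiamis et al. (2022) prove exponential lower bounds on learning to control specially constructed systems. To our knowledge, the curve of a given system between $T=n$ and $T=n+m$ has not been determined.

Our goal is to determine it for large systems. We assume that the system is stable and controllable, and that the weights are positive definite, all with bounds independent of the dimension. The data are noise-free and are recorded in steady state under Gaussian white-noise input. We prove three results.

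First, when $T-n$ and $n+m-T$ are of order $n$, the guaranteed cost from $x_0$ concentrates around $x_0^\top\Pi_Tx_0$. The deterministic matrix $\Pi_T$ is obtained from a fixed-point equation (Theorem 7).

Secondly, we solve this equation near the threshold $T=n$ (Theorem 14). For every system in the class,
$$
\Pi_T=\frac{\mathrm e}{4\kappa^2}\big(\Omega+O(\sqrt\kappa)\big),\qquad \kappa=\frac{T-n}{n},
$$
where $\Omega$ solves an $n\times n$ equation in the frequency response. The exponent and the constant $\mathrm e/4$ do not depend on the system.

Thirdly, this polynomial law is due to the data forming one trajectory. For every system in the class, independent samples with the same distribution guarantee, with high probability, an $\mathcal H_2$ cost per state no smaller than $c\kappa(\mathrm e^{c/\kappa}-1)$, provided $T\le n+m/2$ (Theorem 16).

*Outline:* §2 reviews informativity and §3 states the problem. The three results are proven in §4, §5 and §6. Examples follow in §7 and conclusions in §8.

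## 2. Suboptimal control from data

This section expresses the best cost that a data set guarantees as a least squares problem.

We write $\ell^2$ for the square summable sequences indexed by $t\ge0$, with basis $e_t$ and shift $Se_t=e_{t+1}$. For operators on $\ell^2\otimes\mathbb C^d$, $\operatorname{tr}_2$ is the partial trace over $\mathbb C^d$. An integral without limits means $\frac1{2\pi}\int_{-\pi}^{\pi}d\omega$. For operators, $O(\cdot)$ refers to the operator norm.

### 2.1 Informativity

Consider the system and cost
$$
x(t+1)=Ax(t)+Bu(t),\qquad J=\sum_{t\ge0}\|H\xi(t)\|^2,\qquad \xi=\begin{bmatrix}x\\u\end{bmatrix},\tag{1}
$$
where $x\in\mathbb R^n$, $u\in\mathbb R^m$ and $H$ is square and invertible. The usual LQR cost has $H^\top H=\operatorname{diag}(Q,R)$. The designer does not know $(A,B)$, but has matrices $X_-,U_-,X_+$ with $T$ columns that satisfy $X_+=AX_-+BU_-$. Let $\Sigma_{\rm i/s}$ be the set of all pairs that satisfy this equation.

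The data are *informative for stabilization* if one feedback $u=Kx$ stabilizes all systems in $\Sigma_{\rm i/s}$. Given $x_0$ and $\gamma$, they are *informative for suboptimal LQR* if some such feedback also gives all these systems a cost below $\gamma$ from the initial state $x_0$.

**Proposition 1** (van Waarde et al., 2020, Thm. 16). *A gain $K$ stabilizes all systems in $\Sigma_{\rm i/s}$ if and only if $K=U_-X_-^\dagger$ for a right inverse $X_-^\dagger$ of $X_-$ such that $X_+X_-^\dagger$ is stable. All these systems then have the closed-loop matrix $X_+X_-^\dagger$.*

### 2.2 The guaranteed cost

Define
$$
D=\frac1{\sqrt T}\begin{bmatrix}X_-\\U_-\end{bmatrix},\qquad \mathcal X=\frac1{\sqrt T}\big(I\otimes X_--S\otimes X_+\big).
$$
The next lemma is a variational form of the LQR test of van Waarde and Mesbahi (2020).

**Lemma 2.** *The data are informative for stabilization if and only if $\mathcal Xg=e_0\otimes x_0$ has a solution $g\in\ell^2\otimes\mathbb R^T$ for every $x_0$. In that case*
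$$
x_0^\top P_Tx_0=\min\big\{\|(I\otimes HD)g\|^2:\ \mathcal Xg=e_0\otimes x_0\big\}\tag{2}
$$
*defines a matrix $P_T>0$. One stabilizing gain $U_-X_-^\dagger$ attains this cost for all $x_0$, and the data are informative for suboptimal LQR if and only if $\gamma>x_0^\top P_Tx_0$.*

**Proof.** Either condition forces $X_-$ to have full row rank. Then $\operatorname{im}D=\{(x,K_0x+Vv)\}$ for some $K_0$ and some injective, possibly empty, matrix $V$. The gains $U_-X_-^\dagger$ are exactly those of the form $K_0+VK'$. The sequences $(Dg_t)$ with $\mathcal Xg=e_0\otimes x_0$ are exactly the square summable trajectories of (1) from $x_0$ that stay in $\operatorname{im}D$. Hence (2) is a standard LQR problem for $(A+BK_0,BV)$ with a positive definite weight. The claims follow from its solution and Proposition 1. $\square$

If a disturbance enters the closed loop through a known matrix $E$, the same gain gives the smallest guaranteed $\mathcal H_2$ cost, which is $\operatorname{tr}(E^\top P_TE)$.

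## 3. Problem formulation

Fix $b\ge1$. Let $\mathcal S_b$ be the set of triples $(A,B,H)$, of any dimensions with $m\le bn$, such that
$$
\|A^j\|\le b\,\mathrm e^{-j/b}\ \ (j\ge0),\qquad \|B\|,\|H\|,\|H^{-1}\|\le b,\qquad \Gamma:=\sum_{j\ge0}A^jBB^\top(A^\top)^j\ge b^{-1}I .
$$
The experiment uses independent inputs $u(t)\sim\mathcal N(0,I)$, $t\in\mathbb Z$, and the steady-state response $x(t)=\sum_{j\ge1}A^{j-1}Bu(t-j)$. We record $U_-=[u(0)\cdots u(T-1)]$ and $X=[x(0)\cdots x(T)]$. The matrices $X_-$ and $X_+$ consist of the first and last $T$ columns of $X$.

**Problem 3.** Given $(A,B,H)\in\mathcal S_b$ with $n$ large, find the guaranteed cost as a function of $T$, for $n<T<n+m$.

**Remark 4.** The designer is not told that the system lies in $\mathcal S_b$, so the guarantee must cover all of $\Sigma_{\rm i/s}$. An unstable system is covered if the white noise is added to a stabilizing feedback $K_0x$, which the designer need not know. In that case the assumptions are imposed on $A+BK_0$, $B$ and $H\left[\begin{smallmatrix}I&0\\K_0&I\end{smallmatrix}\right]$.

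We will use the frequency responses
$$
G(\omega)=(\mathrm e^{i\omega}I-A)^{-1}B,\qquad \Phi(\omega)=\begin{bmatrix}G(\omega)\\I\end{bmatrix},\qquad Z(\omega)=H\Phi(\omega).
$$
The letters $c,C$ denote positive constants that may change between occurrences. They depend only on $b$ unless stated otherwise. Each derivative of $G$ is bounded uniformly over $\mathcal S_b$, and $\int GG^*=\Gamma$. Since $n/b\le\operatorname{tr}\Gamma\le C\|B\|_F^2$, we have $m\ge cn$ and
$$
cn\le\|B\|_F^2,\ \|G(\omega)\|_F^2,\ \|Z(\omega)\|_F^2\le Cn.\tag{3}
$$

**Lemma 5.** *If $M$ has $n$ columns and $\|M\|_F=1$, then $\int\log\|MG(\omega)\|_F\ge-C$.*

**Proof.** The function $\varphi(\zeta)=\sum_j\zeta^jMA^jB$ satisfies $\|\varphi\|_F\le C$ on the closed unit disk, and $\|\varphi(\mathrm e^{-i\omega})\|_F=\|MG(\omega)\|_F$. Its coefficients decay geometrically and their squared Frobenius norms sum to at least $1/b$. So a coefficient of index at most $C$ has norm at least $c$. By Cauchy's estimate, $\|\varphi(\zeta_0)\|_F\ge c$ for some $|\zeta_0|=\frac12$. The function $\log(C/\|\varphi\|_F)$ is nonnegative and superharmonic, and the Poisson kernel at $\zeta_0$ is at least $\frac13$. Its mean over the circle is therefore at most three times its value at $\zeta_0$. $\square$

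## 4. The trade-off curve

In this section we solve Problem 3 in the range
$$
n+\theta n\le T\le n+m-\theta n,\tag{4}
$$
where $\theta>0$ is arbitrary but fixed. Constants in this section may also depend on $\theta$, and on any parameter shown as a subscript.

### 4.1 A fixed-point equation

For $\varepsilon\in[0,1]$, define
$$
L_\omega=I-\mathrm e^{i\omega}S,\qquad F_\omega=\begin{bmatrix}L_\omega\otimes G(\omega)\\ I\otimes Z(\omega)\end{bmatrix},\qquad J_\varepsilon=\begin{bmatrix}\varepsilon I&0\\0&I\end{bmatrix}.
$$
For a bounded operator $W\ge0$ on $(\ell^2\otimes\mathbb C^n)\oplus(\ell^2\otimes\mathbb C^{n+m})$, put
$$
\delta_\omega(W)=\frac1T\operatorname{tr}_2(F_\omega^*WF_\omega),\qquad
\Psi_\varepsilon(W)=\Big(J_\varepsilon+\int F_\omega\big[(\varepsilon I+\delta_\omega(W))^{-1}\otimes I_m\big]F_\omega^*\Big)^{-1}.\tag{5}
$$
We use $\Psi_0$ only where the inverses exist. Let $[W]_0$ be the $n\times n$ block of $W$ at time $0$ in the first summand. A superscript $h$ indicates that $\ell^2$ is replaced by $\mathbb C^h$ and $S$ by its $h\times h$ truncation.

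**Lemma 6.** *Let $\varepsilon\in(0,1]$ and $T\ge n$. The map $\Psi_\varepsilon$ is order preserving and has a unique fixed point $W_\varepsilon\ge0$. For $0\le W\le I/\varepsilon$ and $j\ge0$,*
$$
\|\Psi_\varepsilon^j(W)-W_\varepsilon\|\le C_\varepsilon\mathrm e^{-c_\varepsilon j}\|\Psi_\varepsilon(W)-W\|,\tag{6}
$$
*where $\Psi_\varepsilon^j$ is the $j$-th iterate. The truncated maps have the same properties with the same constants, and $[W^h_\varepsilon]_0\to[W_\varepsilon]_0$ as $h\to\infty$.*

**Proof.** The map involves two inversions and thus preserves order. It is Lipschitz, with values between $c_\varepsilon I$ and $I/\varepsilon$. Suppose that $0\le W\le(1+s)W'$ with $s\geq0$ and $W'\le I/\varepsilon$. Since $\delta_\omega(W')\le C/\varepsilon$,
$$
\varepsilon I+\delta_\omega(W)\le(1+qs)(\varepsilon I+\delta_\omega(W')),\qquad q=\frac{C}{C+\varepsilon^2}<1.
$$
Hence $\Psi_\varepsilon(W)\le(1+qs)\Psi_\varepsilon(W')$. Iterating gives $\|\Psi^j_\varepsilon(W)-\Psi^j_\varepsilon(W')\|\le C_\varepsilon q^j\|W-W'\|$, which yields the fixed point and (6).

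Extended by zero, the truncated shifts and their adjoints converge strongly to $S$ and $S^*$. The operations in (5) preserve bounded strong convergence, so each iterate started from $0$ converges strongly as $h\to\infty$. The last claim follows because (6) is uniform in $h$. $\square$

Write $\Pi_{T,\varepsilon}=[W_\varepsilon]_0$. This matrix is real, because $\overline{F_\omega}=F_{-\omega}$ and the fixed point is unique. Our first main result is the following.

**Theorem 7.** *Let $(A,B,H)\in\mathcal S_b$ and $n<T<n+m$.*

*(i) The limit $\Pi_T=\lim_{\varepsilon\downarrow0}\Pi_{T,\varepsilon}$ exists and $\Pi_T\ge b^{-2}I$. Under (4), $\|\Pi_T-\Pi_{T,\varepsilon}\|\le C\varepsilon$.*

*(ii) For every $\eta>0$ there is an $n_0=n_0(b,\theta,\eta)$ with the following property. Let $n\ge n_0$, let (4) hold, and let $E\neq0$ be any deterministic matrix with $n$ rows. With probability at least $1-\eta$, the data of §3 are informative for stabilization and*
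$$
\left|\frac{\operatorname{tr}(E^\top P_TE)}{\operatorname{tr}(E^\top\Pi_TE)}-1\right|\le\eta .
$$

The choice $E=x_0$ gives the LQR cost. For the interpretation and the proof we need two identities. Since $AG+B=\mathrm e^{i\omega}G$,
$$
F_\omega=\mathcal F(I\otimes\Phi(\omega)),\qquad\text{where}\quad \mathcal F=\begin{bmatrix}I\otimes[I\ \ 0]-S\otimes[A\ \ B]\\ I\otimes H\end{bmatrix}.
$$
Moreover, for every bounded operator $Y$, completion of squares gives
$$
\langle v,(J_\varepsilon+YY^*)^{-1}v\rangle=\min_g\ \|J_\varepsilon^{-1/2}(v-Yg)\|^2+\|g\|^2.\tag{7}
$$

**Remark 8.** Let $\mathcal K=\int(\varepsilon I+\delta_\omega(W_\varepsilon))^{-1}\otimes\Phi\Phi^*$. By (7), $x_0^\top\Pi_{T,\varepsilon}x_0$ is the minimum over $\xi$ of $\sum_t\|H\xi(t)\|^2+\langle\xi,\mathcal K^{-1}\xi\rangle$, with the true dynamics and the initial condition enforced by a penalty of weight $1/\varepsilon$. A shortage of data thus acts as a deterministic extra cost on the true system, which couples different times. Dereziński et al. (2020) describe an analogous implicit regularization in static regression.

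### 4.2 Conditioning of the data

To remove the parameter $\varepsilon$ we need bounds on $\mathcal X$ and $D$ that do not depend on $n$. The first tool is a quantitative Hautus test. Its proof borrows the Gaussian weight of Hörmander's (1965) $L^2$ estimates.

**Lemma 9.** *Let $M_0,M_1\in\mathbb R^{n\times T}$ and $\sigma,\mu>0$. Suppose that $\|M_1\|\le\mu$ and $\|(M_0-\zeta M_1)^\top y\|\ge\sigma\|y\|$ for all $\zeta\in\mathbb C$ and $y\in\mathbb C^n$. Then $\mathcal M=I\otimes M_0-S\otimes M_1$ satisfies*
$$
\mathcal M\mathcal M^*\ge\tfrac12\sigma^2\mathrm e^{-2\mu^2/\sigma^2}I .
$$

**Proof.** Let $\nu=\sigma^2/(2\mu^2)$ and $p_t=1/(\nu^tt!)$. Let $\zeta$ be a circular complex Gaussian variable of variance $\nu$, so that $\mathbb E|\zeta|^{2t}=1/p_t$. For a finitely supported sequence $v$, put $y=\sum_tp_t\bar\zeta^{\,t}v_t$. Then $\mathbb E\|y\|^2=\sum_tp_t\|v_t\|^2$. Expanding the square and using $\nu tp_t=p_{t-1}$ gives
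$$
\mathbb E\|(M_0-\zeta M_1)^\top y\|^2=\sum_tp_t\Big(\|M_0^\top v_t-M_1^\top v_{t+1}\|^2+\nu\|M_1^\top v_t\|^2\Big).
$$
It follows that $\sum_tp_t\|(\mathcal M^*v)_t\|^2\ge\frac12\sigma^2\|v_0\|^2$. Apply this to each tail $(v_{s+t})_{t\ge0}$, sum over $s$, and use $\sum_tp_t=\mathrm e^{1/\nu}$. $\square$

The second tool is a version of the data with independent Fourier coefficients, a device also used by Liu et al. (2015). Choose $T_1\in\{\lceil\sqrt n\rceil,\lceil\sqrt n\rceil+1\}$ such that $T'=T+T_1$ is even. Extend $u(-T_1),\dots,u(T-1)$ to all times by $u'(t+T')=-u'(t)$, and let $\xi'$ be the corresponding steady-state trajectory. Put
$$
D'=T^{-1/2}[\xi'(-T_1)\cdots\xi'(T-1)]=[D_1\ \ D_0],
$$
where $D_0$ has $T$ columns. By stability, $\mathbb E\|D_0-D\|\le C\mathrm e^{-c\sqrt n}$.

Up to a unitary factor on the right, the columns of $D'$ are $T^{-1/2}\Phi(\omega)\hat u_\omega$, where $\omega$ runs over the odd multiples of $\pi/T'$ in $(-\pi,\pi)$. The vectors $\hat u_\omega$ with $\omega>0$ are independent standard circular Gaussians, and $\hat u_{-\omega}=\overline{\hat u_\omega}$.

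Below, *with high probability* means with probability tending to one as $n\to\infty$, uniformly over $\mathcal S_b$ and (4). We use standard facts on nets and Gaussian concentration (Vershynin, 2018).

**Lemma 10.** *Under (4), with high probability,*
$$
\mathcal X\mathcal X^*\ge cI\qquad\text{and}\qquad cI\le D^\top D\le CI.\tag{8}
$$

**Proof.** *Step 1: norms.* We have $X=\sum_{j\ge1}A^{j-1}BU_j$, where each $U_j$ is a standard Gaussian matrix. So $\mathbb E\|X\|^2\le CT$, and $\|X\|$ is a $C$-Lipschitz function of the inputs. The same argument applies to $D$ and $D'$. Hence $\|X\|/\sqrt T$, $\|D\|$ and $\|D'\|$ are at most $C$, both in mean square and with high probability.

*Step 2: distance to a subspace.* Fix a subspace $\mathcal E\subset\mathbb R^{T+1}$ of dimension at most $\theta n/2$. We claim that with high probability, uniformly in the choice of $\mathcal E$,
$$
\operatorname{dist}(X^\top y,\mathcal E)\ge c\sqrt T\|y\|\quad\text{for all }y\in\mathbb R^n.\tag{9}
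$$
For a fixed unit vector $y$, the process $y^\top x(t)$ has spectral density $\|y^\top G(\omega)\|^2$. By the Kolmogorov–Szegő formula, its variance conditional on its own past is $\exp\int\log\|y^\top G\|^2$. This is at least $c$ by Lemma 5, so the density of $X^\top y$ is at most $C^T$.

For $s\in(0,1)$, the vectors of norm at most $C\sqrt T$ within distance $Cs\sqrt T$ of $\mathcal E$ fill a volume of at most $C^Ts^{T+1-\dim\mathcal E}$. Take a union bound over an $s$-net of the unit sphere with at most $(3/s)^n$ points. The probability that $\|X\|\le C\sqrt T$ and that (9) fails with $c=s$ is then at most $(Cs^{\theta/2})^n$. A small $s$ proves the claim.

*Step 3: the pencil.* Fix $\zeta\in\mathbb C$ and define $\Delta:\mathbb C^{T+1}\to\mathbb C^T$ by $(\Delta v)_t=v_t-\zeta v_{t+1}$. Adding one row makes $\Delta$ circulant, with singular values $|1-\zeta z|$, $z^{T+1}=1$. By interlacing, $\Delta^*\Delta$ has at most $CsT+2$ eigenvalues below $s^2$ when $s\le\frac12$. Choose $s$ such that this number is at most $\theta n/4$ for large $n$. Let $\mathcal E$ be spanned by the real and imaginary parts of the corresponding eigenvectors. Applying (9) to the real and imaginary parts of $y\in\mathbb C^n$ gives
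$$
\|(X_--\zeta X_+)^\top y\|=\|\Delta X^\top y\|\ge c\sqrt T\|y\|,\tag{10}
$$
with $c$ independent of $\zeta$.

Taking $\mathcal E=\operatorname{span}\{e_0\}$ in (9) gives $\|X_+^\top y\|\ge c\sqrt T\|y\|$, which implies (10) for all $|\zeta|\ge C$. The remaining disk is covered by a net of bounded size. Thus, with high probability, (10) holds for all $\zeta$ at once. Lemma 9 now gives $\mathcal X\mathcal X^*\ge cI$.

*Step 4: the columns.* Let $D'^\top v=0$ and fix $\omega$. Decompose $v=v_1+v_2$ orthogonally, with $v_1\in\operatorname{im}\Phi(\omega)$ and $v_2=([I\ \ 0]-\mathrm e^{-i\omega}[A\ \ B])^*y$. By (10),
$$
c\|v_2\|\le\|D^\top v_2\|\le C\|v_1\|+\|D-D_0\|\,\|v\|.
$$
Since $\Phi^*\Phi\ge I$, with high probability we have $\|\Phi(\omega)^*v\|\ge\|v_1\|\ge c\|v\|$ for all such $v$ and all $\omega$. Also, $\dim\ker D'^\top\ge\theta n/2$ for large $n$.

Up to an orthogonal factor, the columns of $D'$ are the real and imaginary parts of $\sqrt{2/T}\,\Phi(\omega)\hat u_\omega$, $\omega>0$. Split these frequencies into $O(1/s)$ groups of size at most $sn$. For a group $\mathcal I$, let $D'_{\mathcal I}$ consist of its columns, and let $Q_{\mathcal I}$ project onto the orthogonal complement of all other columns. The range of $Q_{\mathcal I}$ contains $\ker D'^\top$. So with high probability $\operatorname{tr}(\Phi^*Q_{\mathcal I}\Phi)\ge cn$ for all $\omega$.

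This last event depends only on the other columns, on which we condition. For a fixed unit vector $g$, the vector $Q_{\mathcal I}D'_{\mathcal I}g$ is then Gaussian, with a covariance of trace at least $c$ and norm at most $C/n$. Its norm is at least $c$, except with probability $C\mathrm e^{-cn}$. A net of $C^{sn}$ points, with $s$ small, extends this to all unit vectors. Therefore
$$
\|D'g\|\ge\max_{\mathcal I}\|Q_{\mathcal I}D'_{\mathcal I}g_{\mathcal I}\|\ge c\|g\|\quad\text{for all }g.
$$
This bound passes to the submatrix $D_0$, and hence to $D$. $\square$

### 4.3 Concentration of the cost

Define
$$
R(D)=\big(J_\varepsilon+\varepsilon^{-1}\mathcal F(I\otimes DD^\top)\mathcal F^*\big)^{-1},\qquad P_{T,\varepsilon}=[R(D)]_0 .
$$
We first treat a fixed horizon, using the leave-one-out method of Silverstein and Bai (1995). Operator-valued equations of the type (5) are studied by Helton et al. (2007).

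**Lemma 11.** *Under (4), for $\varepsilon>0$ and every unit vector $x$,*
$$
\mathbb E\,|x^\top(P^h_{T,\varepsilon}-\Pi^h_{T,\varepsilon})x|\le C_{\varepsilon,h}\,n^{-1/4}.
$$

**Proof.** We drop the superscript $h$ and let constants depend on $\varepsilon$ and $h$. Random $O(\cdot)$ terms are bounded in every fixed $L^p$. We have $R':=R(D')=(J_\varepsilon+\sum_{\omega>0}Y_\omega Y_\omega^*)^{-1}$, with independent matrices
$$
Y_\omega=(\varepsilon T)^{-1/2}\big[F_\omega(I_h\otimes\hat u_\omega)\ \ \ F_{-\omega}(I_h\otimes\hat u_{-\omega})\big].
$$
Let $R_\omega$ be this inverse with the term $\omega$ omitted, and let $W=\mathbb ER'$.

Changing or omitting one term changes $R'$ by a matrix of bounded rank and norm, and hence changes each $\delta_{\pm\omega}(R')$ by $O(1/n)$. The bounded differences inequality gives $\delta_{\pm\omega}(R_\omega)=\delta_{\pm\omega}(W)+O(n^{-1/2})$. We also have $\mathbb E\hat u_\omega\hat u_\omega^*=I$ and $\mathbb E\hat u_\omega\hat u_\omega^\top=0$. Concentration of Gaussian quadratic forms therefore yields
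$$
Y_\omega^*R_\omega Y_\omega=\Delta_\omega+O(n^{-1/2}),\qquad \Delta_\omega:=\varepsilon^{-1}\operatorname{diag}(\delta_\omega(W),\delta_{-\omega}(W)).
$$
By the matrix inversion lemma,
$$
I=J_\varepsilon R'+\sum_{\omega>0}Y_\omega(I+Y_\omega^*R_\omega Y_\omega)^{-1}Y_\omega^*R_\omega .
$$
For a fixed unit vector $v$, both $Y_\omega^*v$ and $Y_\omega^*R_\omega v$ are $O(n^{-1/2})$. Replacing the middle factors by $(I+\Delta_\omega)^{-1}$ thus changes the expectation of the sum by $O(n^{-1/2})$. Moreover, $0\le\mathbb ER_\omega-W\le\mathbb ER_\omega Y_\omega Y_\omega^*R_\omega\le(C/n)I$. By independence,
$$
I=\Big(J_\varepsilon+\frac1T\sum_\omega F_\omega\big[(\varepsilon I+\delta_\omega(W))^{-1}\otimes I\big]F_\omega^*\Big)W+O(n^{-1/2}).
$$
The sum, now over all $T'$ frequencies, is a Riemann sum of a Lipschitz function. So $\Psi_\varepsilon(W)-W=O(n^{-1/2})$, and (6) gives $W=W_\varepsilon+O(n^{-1/2})$. Since $|v^*(R'-R_\omega)v|\le\|Y_\omega^*R_\omega v\|^2=O(1/n)$, the Efron–Stein inequality shows that $v^*R'v$ has variance $O(1/n)$.

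It remains to pass from $D'$ to $D$. With $Y=\varepsilon^{-1/2}\mathcal F(I\otimes D_1)$ we have $R(D_0)-R'=R(D_0)YY^*R'$. A time shift preserves the law of $u'$ and permutes the columns of $D'$ cyclically, up to sign. Hence
$$
\mathbb E\|Y^*R'v\|^2=\frac{T_1}{T'}\,\mathbb E\,v^*R'(R'^{-1}-J_\varepsilon)R'v\le\frac{T_1}{\varepsilon T'} .
$$
As $\mathbb E\|Y\|^2\le C$, we get $\mathbb E|v^*(R(D_0)-R')v|\le Cn^{-1/4}$. Finally, $R(\cdot)$ is Lipschitz, so $R(D)-R(D_0)$ is negligible. $\square$

**Proof of Theorem 7.** Suppose that (8) holds. By Lemma 2, the data are informative and $b^{-2}I\le P_T\le CI$. By (7),
$$
x^\top P_{T,\varepsilon}x=\min_g\ \|(I\otimes HD)g\|^2+\varepsilon\|g\|^2+\varepsilon^{-1}\|\mathcal Xg-e_0\otimes x\|^2 .
$$
Inserting the minimizer of (2) gives $P_{T,\varepsilon}\le(1+C\varepsilon)P_T$. Conversely, any $g$ can be made feasible for (2) by a correction of norm at most $C\|\mathcal Xg-e_0\otimes x\|$. By Cauchy–Schwarz, this gives $P_T\le(1+C\varepsilon)P_{T,\varepsilon}$.

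The operator $R(D)^{-1}$ is block tridiagonal in time, with spectrum in $[\varepsilon,C/\varepsilon]$. Its compression to the first $h$ times is $R^h(D)^{-1}$. The first $h$ terms of the Neumann series of $R(D)$ and $R^h(D)$ therefore have the same leading block. We conclude that
$$
\|P_T-P_{T,\varepsilon}\|\le C\varepsilon,\qquad\|P_{T,\varepsilon}-P^h_{T,\varepsilon}\|\le C_\varepsilon\mathrm e^{-c_\varepsilon h}.\tag{11}
$$

We transfer these bounds to the deterministic matrices. Take $r$ decoupled copies of the system, and $rT$ samples. This preserves $\mathcal S_b$ and (4). By (5), it replaces $\Pi_{T,\varepsilon}$ and $\Pi^h_{T,\varepsilon}$ by direct sums of $r$ copies. Letting $r\to\infty$ in Lemmas 10 and 11 and in (11) gives
$$
\|\Pi^h_{T,\varepsilon}-\Pi^{h'}_{T,\varepsilon}\|\le C_\varepsilon\mathrm e^{-c_\varepsilon h}\qquad(h'\ge h).
$$
By Lemma 6 we may let $h'\to\infty$. Consequently, for fixed $\varepsilon$, $\mathbb E|x^\top(P_{T,\varepsilon}-\Pi_{T,\varepsilon})x|\to0$ as $n\to\infty$, uniformly over systems and unit vectors.

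Taking copies once more, the first bound in (11) yields $\|\Pi_{T,\varepsilon}-\Pi_{T,\varepsilon'}\|\le C(\varepsilon+\varepsilon')$ and $\Pi_{T,\varepsilon}\ge(b^{-2}-C\varepsilon)I$. This proves (i), since every $T$ with $n<T<n+m$ satisfies (4) for some $\theta$.

It also follows that the expectation of $|x^\top(P_T-\Pi_T)x|$ over the event (8) tends to zero uniformly. Summing over the columns of $E$ and applying Markov's inequality proves (ii). $\square$

## 5. The inverse-square law

In this section we solve the fixed-point equation for $T$ close to $n$. Constants again depend only on $b$. We need one matrix that depends on the system and one scalar function that does not. The matrix solves a frequency-domain analogue of the scatter equation of Tyler (1987).

**Lemma 12.** *For $(A,B,H)\in\mathcal S_b$ there is a unique $\Omega>0$ such that*
$$
\Omega^{-1}=n\int\frac{GG^*}{\operatorname{tr}(G^*\Omega G)},\qquad\int\frac{\|Z\|_F^2}{\operatorname{tr}(G^*\Omega G)}=1.\tag{12}
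$$
*It is real and satisfies $cI\le\Omega\le CI$.*

**Proof.** Let $\alpha\in(0,1)$ and write $d(\omega)=\operatorname{tr}(G^*\Omega G)/n$. Apply Brouwer's theorem on the real matrices $\Omega\ge0$ of trace $n$, to the map that sends $\Omega$ to the inverse of $\int GG^*/(d+\alpha)$, normalized to trace $n$. This gives a solution of
$$
\Omega^{-1}=\lambda\int\frac{GG^*}{d+\alpha}\qquad\text{with}\qquad\lambda\int\frac{d}{d+\alpha}=1.
$$
The second identity follows by multiplying the first by $\Omega$ and taking traces. Since $\lambda\ge1$ and $d\le C$, we have $\Omega\le CI$. By Lemma 5, the set $\{d\le s\}$ has measure at most $C/\log(1/s)$. Hence $\lambda\to1$ as $\alpha\to0$.

For small $\alpha$, split the first integral at $d=s$ and multiply by $\Omega^{1/2}$ on both sides. This gives $I\le(C/s)\Omega+M$, where $M\ge0$ and $\operatorname{tr}M\le Cn/\log(1/s)$. Taking the trace against $G(\omega)G(\omega)^*$ and using (3), we find
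$$
c\le Cd(\omega)/s+C/\log(1/s).
$$
A small $s$ shows that $d\ge c$ everywhere, and so $\Omega\ge cI$. A limit point as $\alpha\to0$ solves the first equation in (12). That equation is invariant under scaling, and by (3) a factor between $c$ and $C$ achieves the second.

Given two solutions of the first equation, scale them so that $\Omega-\Omega'$ is positive semidefinite and singular. If it is nonzero, then $\operatorname{tr}(G^*(\Omega-\Omega')G)>0$ almost everywhere by Lemma 5. The equation then gives $\Omega'^{-1}>\Omega^{-1}$, a contradiction. $\square$

The scalar function is the solution $\chi$ on $[0,\infty)$ of
$$
\chi'=-\sqrt{1-4\chi+4\chi\log4\chi},\qquad\chi(0)=\mathrm e/4.
$$
It decreases to $\frac14$ and satisfies $|\chi'|\le1$. The initial value is the one for which $\chi'(0)=-1$. Differentiation gives
$$
2\chi\chi''-\chi'^2+1=4\chi.\tag{13}
$$
This is the equation of Gelfand and Dikii (1975) for the diagonal of a Green's function, here with potential $1/\chi$. The next lemma gives a discrete version.

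**Lemma 13.** *Let $\lambda\in[\frac12,2]$ and let $\kappa>0$ be small. Put $\Theta=\operatorname{diag}(\chi(\kappa t))_{t\ge0}$ and $N=(L_0L_0^*+\lambda\kappa^2\Theta^{-1})^{-1}$. For all $s,t$ we have $|N_{st}-N_{s,t+1}|\le1$, $N_{tt}\le C/\kappa$, and*
$$
\operatorname{sign}(1-\lambda)\,\big(\chi(\kappa t)-\lambda\kappa N_{tt}\big)\ge c|1-\lambda|-C\kappa .
$$

**Proof.** The vector $v=Ne_s$ is nonnegative by the maximum principle. Summing its defining equation up to $t$ gives
$$
v_t-v_{t+1}=\mathbf 1_{t\ge s}-\sum_{r\le t}\lambda\kappa^2v_r/\chi(\kappa r).
$$
The left side tends to zero, so the sum increases to $1$. This proves the first bound.

Next, define
$$
\mu_\lambda(s)=\min\Big\{\int_0^\infty\Big(\frac{v'^2}\lambda+\frac{v^2}\chi\Big)dr:\ v\in H^1(0,\infty),\ v(s)=1\Big\}.
$$
We have $1/N_{tt}=\min\{\langle v,N^{-1}v\rangle:v_t=1\}$. Compare the two problems by sampling on the grid $\kappa\mathbb N$ and by linear interpolation. Sampling does not increase the derivative term, and interpolation preserves it. The other term changes by at most $\kappa\int_0^\infty|(v^2/\chi)'|\,dr\le C\kappa\|v\|_{H^1}^2$. Hence
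$$
(\lambda\kappa N_{tt})^{-1}=(1+O(\kappa))\,\mu_\lambda(\kappa t).
$$

By (13), the positive functions defined by $v_\pm'/v_\pm=(\chi'\pm1)/(2\chi)$ solve $v''=v/\chi$. Moreover, $v_+'(0)=0$ and $v_-$ decays exponentially. For $\lambda=1$ the minimizer is therefore a multiple of $v_+$ on $[0,s]$ and of $v_-$ on $[s,\infty)$. Integration by parts gives $\mu_1(s)=1/\chi(s)$, and so $c\le\mu_\lambda\le C$.

Every minimizer has $\|v'\|_{L^2}\ge c$, because $1=v(s)^2\le2\|v\|_{L^2}\|v'\|_{L^2}$. Using the minimizer for the smaller of $1$ and $\lambda$ as a test function for the larger gives $\operatorname{sign}(1-\lambda)(\mu_\lambda-\mu_1)\ge c|1-\lambda|$. The remaining claims follow. $\square$

We can now state our second main result.

**Theorem 14.** *There are $\kappa_0,C>0$, depending only on $b$, such that the following holds. If $(A,B,H)\in\mathcal S_b$ and $\kappa=(T-n)/n\in(0,\kappa_0]$, then*
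$$
\Big\|\kappa^2\,\Pi_T-\frac{\mathrm e}4\,\Omega\Big\|\le C\sqrt\kappa .
$$

**Proof.** Since $m\ge cn$, a small $\kappa_0$ ensures $T\le n+m/2$. We construct operators $W$ for which $W-\Psi_0(W)$ is definite. Replacing $G$ by $\Omega^{1/2}G$ transforms $\Psi_0$ by a congruence, so we may assume $\Omega=I$ during the construction. Put
$$
\Lambda_\omega=\frac{nGG^*}{\|G\|_F^2},\qquad f(\omega)=\frac{\|Z\|_F^2}{\|G\|_F^2}.
$$
Then $\int\Lambda_\omega=I$, $\operatorname{tr}\Lambda_\omega=n$, $\int f=1$ and $c\le f\le C$. Each derivative of these functions is uniformly bounded. Let $\mathcal T$ be the Toeplitz operator with entries $\hat f(s-t)$, where $\hat f(j)=\int\mathrm e^{ij\omega}f$. We have $cI\le\mathcal T\le CI$ and $\sum_j|j\hat f(j)|\le C$.

*Step 1: the candidate.* Let $\beta\in[\frac12,2]$ and take $N$ from Lemma 13 with $\lambda=1/\beta$. Conjugation by $\operatorname{diag}(\mathrm e^{i\omega t})$ turns $L_0$ into $L_\omega$, and $N$ into
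$$
N_\omega=(L_\omega L_\omega^*+\beta^{-1}\kappa^2\Theta^{-1})^{-1}.
$$
Thus $\|N_\omega\|\le C\kappa^{-2}$, whereas $\int N_\omega=\operatorname{diag}(N_{tt})\le C\kappa^{-1}I$. By Cauchy–Schwarz, for operators $V_\omega$ and matrices $\psi(\omega)$ of norm $O(1)$,
$$
\int N_\omega^{1/2}V_\omega\otimes\psi(\omega)=O(\kappa^{-1/2}).\tag{14}
$$
Define
$$
w=\beta^2\kappa^{-2}\,\Theta^{1/2}\mathcal T\Theta^{1/2},\qquad\rho=\beta\int fN_\omega,\qquad\mathcal R=\beta\int fN_\omega\otimes\Lambda_\omega .
$$
For an operator $Y$ on $\ell^2\otimes\mathbb C^n$, let $y_\omega(Y)=n^{-1}\operatorname{tr}_2((I\otimes\Lambda_\omega)Y)$ and $\mathcal PY=\int y_\omega(Y)\otimes\Lambda_\omega$.

On operators of the form $\int r_\omega\otimes\Lambda_\omega$, the map $\mathcal P$ acts on $r$ through the symmetric Markov kernel $p(\omega,\omega')=\operatorname{tr}(\Lambda_\omega\Lambda_{\omega'})/n$. This kernel is bounded and Lipschitz, and $p(\omega,\omega)\ge1$. An iterate of bounded order is therefore at least $c$ everywhere. By Doeblin's argument, the $j$-th iterate differs from $1$ by at most $C\mathrm e^{-cj}$. Since $fN_\omega\ge0$, it follows that $\|\mathcal P^j\mathcal R-\rho\otimes I\|\le C\mathrm e^{-cj}/\kappa$. Hence $Y_1=\sum_{j\ge0}(\mathcal P^j\mathcal R-\rho\otimes I)$ satisfies
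$$
Y_1=O(\kappa^{-1}),\qquad\mathcal PY_1+\mathcal R=Y_1+\rho\otimes I.\tag{15}
$$
Our candidate is
$$
W=\operatorname{diag}(Y,\beta I),\qquad Y=w\otimes I+Y_1 .
$$
For small $\kappa$, both $Y$ and $y_\omega:=y_\omega(Y)$ lie between $c\kappa^{-2}I$ and $C\kappa^{-2}I$. Also $y_\omega^{-1}=w^{-1}+O(\kappa^3)$.

*Step 2: localization in frequency.* Put $\tilde N_\omega=(L_\omega L_\omega^*+\beta f(\omega)y_\omega^{-1})^{-1}$. We claim that
$$
\tilde N_\omega=N_\omega^{1/2}\big(I+O(\sqrt\kappa)\big)N_\omega^{1/2}.\tag{16}
$$
Let $|v|^2=\|L_\omega^*v\|^2+\kappa^2\|v\|^2$, which is comparable to $\langle v,N_\omega^{-1}v\rangle$. We have
$$
\|L_\omega v\|^2=\|L_\omega^*v\|^2+|\langle e_0,v\rangle|^2,\qquad|\langle e_0,v\rangle|^2\le2\|v\|\|L_\omega^*v\|\le\kappa^{-1}|v|^2 .
$$
Also $\|(S^j-\mathrm e^{-ij\omega})v\|\le j\|L_\omega v\|$, and likewise for the adjoints. Summing against $\hat f$ gives $\|(\mathcal T-f(\omega))v\|\le C\kappa^{-1/2}|v|$.

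Because $\chi$ is Lipschitz, $\beta^{-2}\kappa^2w\Theta^{-1}=\Theta^{1/2}\mathcal T\Theta^{-1/2}=\mathcal T+O(\kappa)$. Multiplying by $\beta w^{-1}$ yields
$$
\|(\beta^{-1}\kappa^2\Theta^{-1}-\beta f(\omega)w^{-1})v\|\le C\kappa^{3/2}|v| .
$$
Since $\|v\|\le|v|/\kappa$, we obtain $|\langle v,(\tilde N_\omega^{-1}-N_\omega^{-1})v\rangle|\le C\sqrt\kappa\,|v|^2$. This proves (16).

*Step 3: evaluation of $\Psi_0(W)$.* Let $M_\omega=(L_\omega^*y_\omega L_\omega+\beta fI)^{-1}$. Then $\delta_\omega(W)^{-1}=TM_\omega/\|G\|_F^2$, and
$$
\Psi_0(W)=\begin{bmatrix}\mathcal C_{11}&\mathcal C_{12}\\\mathcal C_{12}^*&I+\mathcal C_{22}\end{bmatrix}^{-1},
$$
where, with $\psi=TGZ^*/\|G\|_F^2$,
$$
\mathcal C_{11}=(1+\kappa)\int L_\omega M_\omega L_\omega^*\otimes\Lambda_\omega,\qquad\mathcal C_{12}=\int L_\omega M_\omega\otimes\psi,\qquad0\le\mathcal C_{22}\le C\int M_\omega\otimes I .
$$
We estimate the three blocks using the identities
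$$
L_\omega M_\omega=y_\omega^{-1}\tilde N_\omega L_\omega,\qquad L_\omega M_\omega L_\omega^*=y_\omega^{-1}-\beta f\,y_\omega^{-1}\tilde N_\omega y_\omega^{-1}.\tag{17}
$$

Since $L_\omega^*L_\omega\ge L_\omega L_\omega^*$, we have $M_\omega\le C\kappa^2N_\omega$. Hence $\mathcal C_{22}=O(\kappa)$.

By (16), (17) and $\|N_\omega^{1/2}L_\omega\|\le1$,
$$
L_\omega M_\omega=w^{-1}N_\omega L_\omega+w^{-1}N_\omega^{1/2}O(\sqrt\kappa)+O(\kappa^2).
$$
The blocks of $\int N_\omega L_\omega\otimes\psi$ are $(N_{st}-N_{s,t+1})\hat\psi(s-t)$. This operator is $O(1)$ by Lemma 13 and the smoothness of $\psi$. The second term is handled by (14). Hence $\mathcal C_{12}=O(\kappa^2)$.

For $\mathcal C_{11}$, we write $w$ for $w\otimes I$. Expanding $y_\omega^{-1}$ around $w^{-1}$ gives
$$
\int y_\omega^{-1}\otimes\Lambda_\omega=w^{-1}(w-\mathcal PY_1)w^{-1}+O(\kappa^4).
$$
Now integrate the last term of (17) against $\Lambda_\omega$. By (14) and (16), replacing the factors $y_\omega^{-1}$ by $w^{-1}$ costs $O(\kappa^2\cdot\kappa^{-1/2}\cdot\kappa^{-1}\cdot\kappa^3)=O(\kappa^{7/2})$. Replacing $\tilde N_\omega$ by $N_\omega$ then costs $O(\kappa^4\cdot\kappa^{1/2}\cdot\kappa^{-1})$, which is of the same order. Thus
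$$
\mathcal C_{11}=(1+\kappa)\,w^{-1}\big(w-\mathcal PY_1-\mathcal R+O(\kappa^{-1/2})\big)w^{-1}.
$$
Inverting and using (15), we obtain
$$
\mathcal C_{11}^{-1}=Y-(\kappa w-\rho)\otimes I+O(\kappa^{-1/2}).
$$
Block inversion now shows that $\Psi_0(W)$ exists and
$$
W-\Psi_0(W)=\begin{bmatrix}(\kappa w-\rho)\otimes I+O(\kappa^{-1/2})&O(1)\\O(1)&(\beta-1)I+O(\kappa)\end{bmatrix}.\tag{18}
$$
All these estimates are uniform in $\beta\in[\frac12,2]$.

*Step 4: the sign.* Take $\beta=1\pm C_1\sqrt\kappa$. By Lemma 13, the entries of $\kappa w-\rho$ are
$$
\hat f(s-t)\big(a_t+O(|s-t|)\big),\qquad a_t=\beta^2\kappa^{-1}\big(\chi(\kappa t)-\beta^{-1}\kappa N_{tt}\big).
$$
Here $a_{t+1}-a_t=O(1)$, and $\pm a_t\ge cC_1\kappa^{-1/2}$ for small $\kappa$. With $a=\operatorname{diag}(|a_t|)$, it follows that
$$
\pm(\kappa w-\rho)=a^{1/2}\mathcal Ta^{1/2}+O(1)\ge(cC_1\kappa^{-1/2}-C)I .
$$
Choose $C_1$ large and then $\kappa_0$ small. After multiplication by $\pm1$, the diagonal blocks of (18) are at least $cC_1\kappa^{-1/2}I$ and $\frac12C_1\kappa^{1/2}I$. The product of these bounds exceeds the squared norm of the off-diagonal block. So $\pm(W-\Psi_0(W))$ is bounded below by a positive multiple of $I$.

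*Step 5: comparison.* Undo the congruence and call the two candidates $W_\pm$. We have $\Psi_\varepsilon(W_\pm)\to\Psi_0(W_\pm)$ in norm as $\varepsilon\to0$. For small $\varepsilon$, therefore, $\Psi_\varepsilon(W_+)\le W_+$ and $\Psi_\varepsilon(W_-)\ge W_-$. Iterating and using Lemma 6 gives $W_-\le W_\varepsilon\le W_+$. Since $\chi(0)=\mathrm e/4$ and $\hat f(0)=1$,
$$
[W_\pm]_0=(1\pm C_1\sqrt\kappa)^2\frac{\mathrm e}{4\kappa^2}\,\Omega+O(\kappa^{-1}).
$$
Letting $\varepsilon\to0$ completes the proof. $\square$

Together with Lemma 2 and Theorem 7, this predicts the outcome of the informativity test before any data are collected.

**Corollary 15.** *Let $n\to\infty$ along any sequence of systems in $\mathcal S_b$ and deterministic states $x_0\ne0$, with $(T-n)/n\to\kappa\in(0,\kappa_0)$. Put $\gamma_*=\frac{\mathrm e}{4}\kappa^{-2}x_0^\top\Omega x_0$. With probability tending to one, the data of §3 are informative for suboptimal LQR for every $\gamma\ge(1+C\sqrt\kappa)\gamma_*$, and for no $\gamma\le(1-C\sqrt\kappa)\gamma_*$.*

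## 6. Independent samples

In this section we restart the system for every sample. The columns of $X_-$ and $U_-$ are now all independent, with laws $\mathcal N(0,\Gamma)$ and $\mathcal N(0,I)$, and $X_+=AX_-+BU_-$. Each sample has the same distribution as in §3. We set $\operatorname{tr}P_T=\infty$ if the data are not informative for stabilization.

**Theorem 16.** *Let $(A,B,H)\in\mathcal S_b$ and $T=n+k$ with $1\le k\le m/2$. For independent samples, with probability at least $1-Cn^{-1/2}$,*
$$
\operatorname{tr}P_T\ge ck\big(\mathrm e^{cn/k}-1\big).
$$

**Proof.** Put $X(\zeta)=X_--\zeta X_+$, let $\phi(\zeta)=\log\det X(\zeta)X(\zeta)^*$, and define
$$
\mathcal J=\int\phi(\mathrm e^{i\omega})-\phi(0).
$$
We bound $\mathcal J$ from below using independence, and from above using the cost, in the manner of a Bode integral.

The columns of $X(\zeta)$ are independent, with covariance $\Gamma_\zeta=(I-\zeta A)\Gamma(I-\zeta A)^*+|\zeta|^2BB^\top$. Multiply them by $\Gamma_\zeta^{-1/2}$, and then by a unitary matrix that diagonalizes their pseudo-covariance (Takagi factorization). The resulting matrix has independent Gaussian entries of variance one.

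Its Gram determinant is the product of the squared distances $q_d$ of each row from the span of the previous rows, where $d=T,\dots,k+1$ is the codimension of that span. Conditionally on the previous rows, $q_d$ is a sum of independent $\chi^2_1$ variables with weights in $[0,1]$ that add up to $d$. Hence $\operatorname{Var}(q_d/d)\le2/d$ and $\operatorname{Prob}(q_d\le sd)\le C\sqrt s$. These bounds give $\mathbb E|\log(q_d/d)|\le Cd^{-1/2}$. Summing over $d$,
$$
\mathbb E\Big|\mathcal J-\int\log\det\Gamma_{\mathrm e^{i\omega}}+\log\det\Gamma\Big|\le C\sqrt n .
$$
Stability gives $\int\log|\det(I-\mathrm e^{i\omega}A)|=0$. Together with (3), this yields
$$
\int\log\det\Gamma_{\mathrm e^{i\omega}}-\log\det\Gamma\ge\log\det(I+cB^\top B)\ge cn .
$$
So $\mathcal J\ge cn$ with probability at least $1-Cn^{-1/2}$.

Now suppose that the data are informative. Let $X_-^\dagger$ be the optimal right inverse of Lemma 2, let $A_c=X_+X_-^\dagger$, and let the $k$ columns of $V$ be an orthonormal basis of $\ker X_-$. For $|\zeta|\le1$, the columns of
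$$
V(\zeta)=V+\zeta X_-^\dagger(I-\zeta A_c)^{-1}X_+V
$$
span $\ker X(\zeta)$, and $X(\zeta)X_-^\dagger=I-\zeta A_c$. Projecting $X_-^\dagger$ onto the orthogonal complement of this kernel gives
$$
\big|\det[X_-^\dagger\ \ V(\zeta)]\big|^2=\det\big(V(\zeta)^*V(\zeta)\big)\,|\det(I-\zeta A_c)|^2\,\mathrm e^{-\phi(\zeta)}.
$$
The left side does not depend on $\zeta$, and $A_c$ is stable. Taking logarithms, averaging over the circle and using Jensen's inequality, we get
$$
\mathcal J=\int\log\det V(\mathrm e^{i\omega})^*V(\mathrm e^{i\omega})\le k\log\Big(1+\frac1k\sum_{t\ge0}\|X_-^\dagger A_c^tX_+V\|_F^2\Big).
$$
Since $T\le n+m/2$ and $m\ge cn$, standard bounds for Gaussian matrices give $cI\le D^\top D\le CI$, except with probability $C\mathrm e^{-cn}$. On this event $\|X_+\|^2\le CT$ and $\operatorname{tr}P_T\ge cT\sum_t\|X_-^\dagger A_c^t\|_F^2$. Therefore $cn\le k\log(1+C\operatorname{tr}P_T/k)$, which is the claim. $\square$

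## 7. Illustrative examples

We first consider a leaky version of the steered consensus dynamics of van Waarde and Mesbahi (2020),
$$
x(t+1)=\alpha(I-0.15L)x(t)+\begin{bmatrix}I\\0\end{bmatrix}u(t),\qquad 0<\alpha<1,\quad H=I .
$$
Here $L$ is the Laplacian of a graph with $m$ leaders, $m$ followers and degrees at most six. Suppose that the edges between leaders and followers form a perfect matching. Then $\|A\|\le\alpha$, and $[B\ \ AB]$ is block triangular with a uniformly bounded inverse. All such networks therefore lie in one class $\mathcal S_b$, with $b$ depending only on $\alpha$, and the three theorems apply. The original simulation has $\alpha=1$ and uniformly distributed inputs, and is not covered.

For a closed form, take the bank of delays
$$
A=\begin{bmatrix}0&0\\I&0\end{bmatrix},\qquad B=\begin{bmatrix}I\\0\end{bmatrix},\qquad H=I,\qquad n=2m .
$$
Here $\|G\|_F^2=n$, $\|Z\|_F^2=3n/2$ and $\Gamma=I$, so (12) gives $\Omega=\frac32I$. Identification requires $1.5n$ samples, and the optimal cost is at most $2\|x_0\|^2$. For small fixed $\kappa$ and large $n$, one trajectory of length $(1+\kappa)n$ guarantees, with high probability, the cost
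$$
\frac{3\mathrm e}{8\kappa^2}\big(1+O(\sqrt\kappa)\big)\|x_0\|^2 .
$$
Doubling the number of samples beyond $n$ thus divides the cost by about four. With equally many independent samples, the guaranteed cost averaged over unit vectors $x_0$ is at least $c\kappa(\mathrm e^{c/\kappa}-1)$.

## 8. Conclusions

We have determined the cost guaranteed by one noise-free, white-noise trajectory that is too short for identification, for large systems that are uniformly stable and controllable. The cost follows a deterministic curve, which diverges near $T=n$ according to an inverse-square law with constant $\mathrm e/4$. Independent samples lead to a divergence that is at least exponential. The trajectory results take $n\to\infty$ before $(T-n)/n\to0$, so they do not describe the random cost when $T-n=o(n)$. That regime remains open, as do non-Gaussian inputs, marginally stable systems and noisy data.

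## References

Baggio, G., Bassett, D.S., and Pasqualetti, F. (2021). Data-driven control of complex networks. *Nature Communications*, 12, 1429.

Chen, X. and Hazan, E. (2021). Black-box control for linear dynamical systems. *Conference on Learning Theory*. arXiv:2007.06650.

De Persis, C. and Tesi, P. (2020). Formulas for data-driven control: Stabilization, optimality, and robustness. *IEEE Transactions on Automatic Control*, 65(3), 909–924.

Dean, S., Mania, H., Matni, N., Recht, B., and Tu, S. (2020). On the sample complexity of the linear quadratic regulator. *Foundations of Computational Mathematics*, 20, 633–679.

Dereziński, M., Liang, F., and Mahoney, M.W. (2020). Exact expressions for double descent and implicit regularization via surrogate random design. *NeurIPS*. arXiv:1912.04533.

Gelfand, I.M. and Dikii, L.A. (1975). Asymptotic behaviour of the resolvent of Sturm–Liouville equations and the algebra of the Korteweg–de Vries equations. *Russian Mathematical Surveys*, 30(5), 77–113.

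Helton, J.W., Rashidi Far, R., and Speicher, R. (2007). Operator-valued semicircular elements: Solving a quadratic matrix equation with positivity constraints. *International Mathematics Research Notices*, rnm086.

Hörmander, L. (1965). $L^2$ estimates and existence theorems for the $\bar\partial$ operator. *Acta Mathematica*, 113, 89–152.

Liu, H., Aue, A., and Paul, D. (2015). On the Marčenko–Pastur law for linear time series. *Annals of Statistics*, 43(2), 675–712.

Mania, H., Tu, S., and Recht, B. (2019). Certainty equivalence is efficient for linear quadratic control. *NeurIPS*.

Peregudin, A. and Dinh, N.T. (2026). Minimal experiments for robust stabilization: Information, spectral geometry, and duration. arXiv:2610.02187.

Shakouri, A., van Waarde, H.J., and Camlibel, M.K. (2025). Experiment design using prior knowledge on controllability and stabilizability. arXiv:2512.01876.

Silverstein, J.W. and Bai, Z.D. (1995). On the empirical distribution of eigenvalues of a class of large dimensional random matrices. *Journal of Multivariate Analysis*, 54(2), 175–192.

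Tsiamis, A., Ziemann, I., Morari, M., Matni, N., and Pappas, G.J. (2022). Learning to control linear systems can be hard. *Conference on Learning Theory*. arXiv:2205.14035.

Tyler, D.E. (1987). A distribution-free M-estimator of multivariate scatter. *Annals of Statistics*, 15(1), 234–251.

van Waarde, H.J., Eising, J., Trentelman, H.L., and Camlibel, M.K. (2020). Data informativity: A new perspective on data-driven analysis and control. *IEEE Transactions on Automatic Control*, 65(11), 4753–4768.

van Waarde, H.J. and Mesbahi, M. (2020). Data-driven parameterizations of suboptimal LQR and $\mathcal H_2$ controllers. *IFAC World Congress*. arXiv:1912.07671.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Wang, Y., Rapisarda, P., Lu, J., and Liu, Y. (2026). Active informativity: Online input design for data-driven control. arXiv:2609.37683.

Werner, S.W.R. and Peherstorfer, B. (2022). On the sample complexity of stabilizing linear dynamical systems from data. arXiv:2203.00474.

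Willems, J.C., Rapisarda, P., Markovsky, I., and De Moor, B.L.M. (2005). A note on persistency of excitation. *Systems & Control Letters*, 54(4), 325–329.
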